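# One Policy at a Time: Near-Optimal Private Release of Join Workloads with Small Private Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational database often has several kinds of entities to protect, each with its own privacy policy. DP4SQL analyzes the policies separately and adds the largest of the resulting noises. This works for noise fixed in advance, but the best mechanism for one policy may shape its noise with data that another policy hides.

We show that the policies can still be combined at little cost for join-aggregate workloads. Suppose that keys are public, each join row depends on at most $k$ private bits, and each entity owns at most $b$ bits. For constant $k$ and $\epsilon\le1$, we give a polynomial-time $(\epsilon,\delta)$-differentially private mechanism that enforces all policies at once. Its worst-case $\ell_p$ error, for $2\le p\le\infty$, is within a factor $(b/\epsilon)^k\cdot\mathrm{polylog}$ of the root sum of squares of the optimal single-policy errors.

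For constant $b$ and $\epsilon$, this extends the near-optimality of the matrix mechanism from linear workloads to all constant-degree polynomial workloads on bit vectors. A second, exponential-time mechanism handles private keys and arbitrary finite domains, for $\ell_2$ error and self-join-free workloads over tables with a common size bound.

## 1 Introduction

Differential privacy (DP) for a relational database starts from a policy that says whose data is protected and which parts of it are public. The DP4SQL system of Cascio, Tong, Kifer, Ding and Zhang [1] lets an administrator write several such policies. A university, for example, has one for students and one for faculty. The system computes a noise level for each policy and uses the largest, so its analysis considers only one entity relation at a time.

Is this reduction valid when we ask for the *best possible* error? For a workload of many queries, the shape of the noise matters as much as its size. A mechanism that protects only students can read the faculty table and tailor its noise to it. That noise then leaks faculty data. Each policy might therefore be cheap alone while the two together are expensive.

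The question is tied to a basic gap in the theory. For every *linear* workload, the matrix mechanism is optimal up to polylogarithmic factors [4, 5]. A join of private tables is a polynomial in the data, and we know of no corresponding theorem for polynomials.

We address both questions. Our main model has public keys, at most $k=O(1)$ private bits per join row, and at most $b$ private bits per entity. Errors are worst-case over databases, and $\epsilon\le1$. The contributions are as follows.

- **Combining policies (Theorem 7.3).** One polynomial-time mechanism is $(\epsilon,\delta)$-DP for all of the policies $P_1,\dots,P_q$. Its $\ell_p$ error, $2\le p\le\infty$, is at most
$$(b/\epsilon)^k\cdot\mathrm{polylog}\cdot\Big(\sum_j \mathrm{opt}(P_j)^2\Big)^{1/2}.$$
Here $\mathrm{opt}(P_j)$ is the least error of any mechanism, efficient or not, that enforces $P_j$ alone. Self-joins are allowed, and join fan-out is unrestricted.
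- **A near-optimal mechanism for polynomial workloads (Corollary 7.4).** For constant $\epsilon$ and single-bit neighbors, the optimal error of a constant-degree workload equals that of its hardest Jacobian, up to polylogarithmic factors. This covers every workload of constant-size subgraph counts under edge privacy.
- **Private keys (Theorem 8.1).** Policies also combine in $\ell_2$, at cost $\epsilon^{-2}\cdot\mathrm{polylog}$, for self-join-free workloads over a constant number of fully private tables with a common size bound. This mechanism takes exponential time.

The guarantees are asymptotic. The exponent of the logarithm in the main theorem is $O(k^3)$.

## 2 Related Work

PrivateSQL [2] defines entity-level privacy across foreign keys, and Blowfish [3] makes the protected secrets a parameter. DP4SQL [1] adds column labels for each entity type. These works calibrate noise to a policy, but do not prove optimality for general workloads.

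The matrix mechanism [4] factors a linear workload as $RB$, measures $Bx$ with noise, and applies $R$. Nikolov, Talwar and Zhang [5] proved near-optimality for every linear workload. Later work sharpened this result and treated other norms [6, 7, 8]. This line is the closest to ours. Our norm $\Gamma$ comes from it, and our linear lower bound follows its use of reconstruction [13] and restricted invertibility [6].

For joins, R2T [9] adapts the error of one query to the database, and [10, 11] treat vectors of queries. Ghazi, Hu, Kumar and Manurangsi [12] release synthetic joins with error governed by join size and sensitivity. These bounds adapt to the database, whereas ours adapts to the workload. The two kinds of guarantee are incomparable.

We borrow several other ideas. Splitting a tensor among its flattenings comes from noncommutative Khintchine inequalities [14, 15], and random coloring comes from decoupling [22]. Posterior sampling has been used for privacy [16], as has noise with a secret, data-dependent covariance [17]. The new steps are polynomial strategy matrices and a resampling order that keeps them from leaking.

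## 3 Notation and Background

### 3.1 Databases, Policies, and Workloads

**Databases.** Keys and public columns are fixed, and the private data is a vector $x\in\{\pm1\}^N$. A replaceable attribute with a constant-size domain takes $O(1)$ bits. The presence of an entity from a public roster takes one bit. A deletion cascades because a join row counts only when all of its owners are present.

**Policies.** A *policy* $P$ is a family of subsets of $[N]$, called blocks, with one block per entity. Two databases are $P$-neighbors if they differ only inside one block. Blocks may overlap, as when a student and a teacher both own a grade.

We write $Y\approx_{\epsilon,\delta}Y'$ if $\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta$ for every event $O$, and vice versa. A mechanism $M$ is $(\epsilon,\delta)$-DP for $P$ if $M(x)\approx_{\epsilon,\delta}M(x')$ for all $P$-neighbors. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

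**Workloads.** A workload of *degree* $k$ is a map
$$Q(x)=\sum_{|E|\le k}q_E\prod_{i\in E}x_i,\qquad q_E\in\mathbb R^m .$$
Any list of COUNT or SUM queries with selections, joins and a final GROUP BY has this form, provided each join row depends on at most $k$ bits.

Fix $p\in[2,\infty]$. The *error* of $M$ is $\max_x\mathbb E\|M(x)-Q(x)\|_p$. Its infimum over mechanisms that are $(\epsilon,\delta)$-DP for $P$ is $\mathrm{opt}(P)$.

We write $X\lesssim Y$ for $X\le C\ln^C(4mN/\delta)\,Y$, where $C$ depends only on $k$. Running times assume real arithmetic and exact Gaussian samples. For a matrix $A$, the submatrix with columns $I$ is $A_I$, and $\|A\|_*$ is the sum of the singular values.

### 3.2 Standard Tools

**(F1) Chaining.** Applying the same randomized map to both sides preserves $\approx_{\epsilon,\delta}$. A chain of $K$ relations $\approx_{\epsilon/K,\;\delta/(eK)}$ gives $\approx_{\epsilon,\delta}$.

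**(F2) Gaussian mechanism [18, Theorem A.1].** Let $\epsilon_0<1$ and $\eta=\epsilon_0/(2\sqrt{\ln(3/\delta_0)})$. Suppose $\|\mu(\omega)-\mu'(\omega)\|_2\le\eta$ except with probability $\delta_0/2$. If $\xi$ is an independent standard Gaussian vector, then $(\omega,\mu+\xi)\approx_{\epsilon_0,\delta_0}(\omega,\mu'+\xi)$.

**(F3) Hypercontractivity [19].** Let $f$ be a vector of polynomials of degree at most $t$ in standard Gaussians. For $\nu\ge2$,
$$(\mathbb E\|f\|_2^\nu)^{1/\nu}\le\nu^{t/2}\|f\|_{L^2},\qquad\text{where }\|f\|_{L^2}^2=\mathbb E\|f\|_2^2 .$$
Hence $\|f\|_2\le e\nu^{t/2}\|f\|_{L^2}$ except with probability $e^{-\nu}$.

**(F4) Matrix Khintchine [20, Theorem 4.1.1].** For $d_1\times d_2$ matrices $U_i$ and independent uniform signs $y_i$,
$$\mathbb E\Big\|\sum_i y_iU_i\Big\|_{op}\le\sqrt{2\ln(d_1+d_2)}\;\max\Big\{\Big\|\sum_iU_iU_i^\top\Big\|_{op},\Big\|\sum_iU_i^\top U_i\Big\|_{op}\Big\}^{1/2}.$$

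**(F5) Restricted invertibility [21].** A nonzero matrix $L$ with $n'$ columns has a set $I$ of $\lfloor\|L\|_F^2/(4\|L\|_{op}^2)\rfloor$ columns such that $\|L_Ic\|_2\ge\|L\|_F\|c\|_2/(2\sqrt{n'})$ for all $c$.

Our lower bounds need only a weak form of privacy. A mechanism has *overlap* $\theta$ on a set of bits if flipping one of them moves the output law by at most $1-\theta$ in total variation. DP in our parameter range gives overlap at least $1/(e+1)>1/4$. Independent runs have overlap at least the product of their overlaps.

## 4 Motivation

Suppose a university has $d$ departments, each with $\ell$ students and $\ell$ faculty. Every person has one private flag. Let $X_c$ and $Y_c$ count the flagged students and faculty in department $c$. Counting flagged student–faculty pairs by pair of departments gives $Q=X\otimes Y$. Take $p=2$, $\epsilon=1$, and $d$ a power of two.

**Each policy alone.** To protect students, add Laplace noise to $X$ and multiply by the exact $Y$. The error is $O(\ell d)$. The faculty policy is symmetric.

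**Global sensitivity.** The $\ell_1$ sensitivity is $\ell d$. Laplace noise on all $d^2$ answers therefore has error $\Theta(\ell d^2)$.

**Any fixed noise.** One student can shift $Q$ by $e_c\otimes\ell(\mathbf 1+h)/2$, for any non-constant row $h$ of the Sylvester–Hadamard matrix. These $d(d-1)$ vectors have least singular value at least $\ell\sqrt d/2$. Data-independent additive noise that hides each shift also privately releases their subset sums. By Lemma A.1, its error is $\Omega(\ell d^{3/2})$.

So no fixed noise matches the single-policy optima. Here one can do better by hand, by releasing noisy versions of $X$ and $Y$ and multiplying them. A general workload displays no such factors. Our mechanism finds a substitute for them, using only the fact that each policy is cheap alone.

## 5 Polynomial Strategies

### 5.1 The Cost of a Linear Workload

Let $\mathcal A=\{a\in\mathbb R^m_{\ge0}:\|a\|_{p/(p-2)}\le1\}$, so that $\|v\|_p^2=\max_{a\in\mathcal A}\sum_ca_cv_c^2$. Write $D_a$ for the diagonal matrix with entries $a$.

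**Definition 5.1 (Factorization Norm).** For a matrix $A$ with $m$ rows,
$$\Gamma(A)=\max_{a,w}\|D_a^{1/2}AD_w^{1/2}\|_*,$$
where $a\in\mathcal A$ and $w$ is a probability vector on the columns.

If the sets $C_1,\dots,C_q$ cover the columns, then
$$\Gamma(A)^2\le\sum_j\Gamma(A_{C_j})^2. \tag{1}$$
To see this, make the sets disjoint, bound the weighted nuclear norm by $\sum_j\sqrt{w(C_j)}\,\Gamma(A_{C_j})$, and apply Cauchy–Schwarz.

**Lemma 5.2 (Linear Lower Bound).** If $h\mapsto Ah$ on $\{\pm1\}^n$ has a mechanism with error $\alpha$ and overlap $\theta$, then $\Gamma(A)\le12(1+\ln n)\alpha/\theta$.

### 5.2 Multilinear Forms

Let $T:(\mathbb R^N)^t\to\mathbb R^m$ be linear in each of its $t\le k$ arguments, which we call *slots*. Fixing all slots of $g=(g_1,\dots,g_t)$ except slot $j$ leaves a matrix $J_j(g)$ with $T(g)=J_j(g)g_j$. Define
$$\Gamma(T)=\max_j\ \max_{y\in\{\pm1\}^{tN}}\Gamma(J_j(y)).$$
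By convexity, the maximum is the same over $[-1,1]^{tN}$.

Each matrix $J_j(y)$ has its own good factorization. The next lemma replaces all of these by a single polynomial factorization.

**Lemma 5.3 (Polynomial Factorization).** For each slot $j$, one can compute in polynomial time matrices $R_j(g)$ and $B_j(g)$ with $J_j(g)=R_j(g)B_j(g)$. Their entries do not depend on slot $j$ and are affine in every other slot. For standard Gaussian $g$:

1. $\mathbb E\|B_j(g)e_i\|_2^2\le1$ for every column $i$.
2. The row moments $\rho_c=\mathbb E\|e_c^\top R_j(g)\|_2^2$ satisfy $\|(\sqrt{\rho_c})_c\|_p\lesssim\Gamma(T)$.

## 6 The Mechanism

We first treat a secret input that is a standard Gaussian vector. Section 6.3 reduces arbitrary databases to this case.

### 6.1 Ordering by Influence

A noisy measurement of $B_j(g)g_j$ protects slot $j$. It may expose a coordinate in another slot on which $B_j$ depends heavily, such as a teacher who affects the strategy for thousands of students. Because $B_j$ has low degree, there are few such coordinates, and we replace them by synthetic values first.

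For a set $S\subseteq[t]\times[N]$ of coordinates, let $S^j$ be its part in slot $j$. Define
$$F_{S,j}(g)=B_j(g)_{S^j}\,g_{S^j},\qquad \mathrm{Inf}_i(S)=\sum_j\|\partial_iF_{S,j}\|_{L^2}^2 .$$
Each $F_{S,j}$ is a combination of orthonormal square-free monomials of degree at most $t$. Lemma 5.3 gives $\|F_{S,j}\|_{L^2}^2\le|S^j|$. Hence $\sum_i\mathrm{Inf}_i(S)\le t|S|$.

Let $S_0$ contain all coordinates, and put
$$S_{h+1}=\{i:\mathrm{Inf}_i(S_h)>2t\}.$$
Then $|S_{h+1}|\le|S_h|/2$, so $S_H=\emptyset$ for some $H\le\log_2(tN)+1$. These sets depend only on $T$, and need not be nested.

### 6.2 Resampling

The procedure **Resample**$(T,g)$ starts from the state $u=g$. For $h=H-1,\dots,0$ and then $j=1,\dots,t$, it performs the following step.

1. Let $S=S_h^j$ and $B=B_j(u)_S$.
2. Publish $Z=Bu_S+\xi$, where $\xi$ is a fresh standard Gaussian vector.
3. Draw and publish $y\sim\mathcal N\big((I+B^\top B)^{-1}B^\top Z,\ (I+B^\top B)^{-1}\big)$.
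4. Overwrite $u_S$ with $y$.

It returns the final state $g'$. Every coordinate lies in $S_0$, so $g'$ is determined by the published transcript, which we denote $\mathrm{Tr}(g)$.

The law in step 3 is the posterior of a standard Gaussian $u_S$, given $Z$ and the remaining coordinates $u_{-S}$. A standard Gaussian state therefore stays standard Gaussian.

**Lemma 6.1 (Accuracy).** For standard Gaussian $g$, $\ \mathbb E\|T(g')-T(g)\|_p\lesssim\Gamma(T)$.

**Lemma 6.2 (Stability).** There is $\tau>0$, independent of $T$ and with $1/\tau\lesssim1/\epsilon$, with the following property. For standard Gaussian $g$ and any fixed $v$ with $\|v\|_1\le\tau$,
$$(g,\mathrm{Tr}(g))\approx_{\epsilon,\delta}(g,\mathrm{Tr}(g+v)).$$

### 6.3 From Databases to Gaussian Inputs

The procedure **Release**$(T,x)$ estimates $T(x,\dots,x)$. It first publishes $\hat x_l=x+\sigma g_l$ for $l=1,\dots,t$. The $g_l$ are independent standard Gaussian vectors, and $\sigma\lesssim b/\epsilon$ is fixed in Appendix B.

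For $W\subseteq[t]$, let $T_W$ be the form obtained by putting $\hat x_l$ in every slot $l\notin W$. Substituting $x=\hat x_l-\sigma g_l$ gives
$$T(x,\dots,x)=\sum_{W\subseteq[t]}(-\sigma)^{|W|}\,T_W(g_W). \tag{2}$$
Each $T_W$ is public and independent of $g_W$. The procedure runs Resample$(T_W,g_W)$ independently for every nonempty $W$. It outputs (2) with each $g_W$ replaced by its resampled version.

## 7 Soundness and Optimality

Proofs appear in the appendices.

**Theorem 7.1 (Upper Bound).** Let $T$ be $t$-linear with $t\le k=O(1)$. Release runs in polynomial time and is $(\epsilon,\delta)$-DP with respect to any change of at most $b$ bits. Its error is $\lesssim(b/\epsilon)^t\,\Gamma(T)$.

Every workload of degree $k$ can be written as
$$Q(x)=q_\emptyset+\sum_{t=1}^kT_t(x,\dots,x),$$
where each $T_t$ is symmetric and its coefficients vanish on repeated indices. For $C\subseteq[N]$, let $\Gamma_C(T_t)=\max_y\Gamma(J_1(y)_C)$, the maximum being over sign vectors.

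**Theorem 7.2 (Lower Bound).** Let $Q$ have degree $k=O(1)$, and let $C$ be the union of the blocks of a policy $P$. Then $\Gamma_C(T_t)\lesssim\mathrm{opt}(P)$ for every $t$.

**Theorem 7.3 (Combining Policies).** Let $Q:\{\pm1\}^N\to\mathbb R^m$ have degree $k=O(1)$, and let $2\le p\le\infty$, $\epsilon\le1$ and $\delta\le1/2$. Let $P_1,\dots,P_q$ be policies whose blocks have size at most $b$ and together cover $[N]$. There is a mechanism, running in time polynomial in $m$ and $N$, that is $(\epsilon,\delta)$-DP for every $P_j$ and has error
$$\lesssim(b/\epsilon)^k\Big(\sum_{j=1}^q\mathrm{opt}(P_j)^2\Big)^{1/2}.$$

Any mechanism that enforces all the policies has error at least $\max_j\mathrm{opt}(P_j)$. So for constant $q$, $b$ and $\epsilon$, the most expensive policy determines the optimal error up to polylogarithmic factors.

For large $q$, the sum of squares is needed. If $Q(x)=x$, $p=2$, and $P_j$ protects only bit $j$, then each $\mathrm{opt}(P_j)\le1$. The joint error is $\Omega(\sqrt N)$ by Lemma A.1.

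Policies may also have different budgets. Theorem 7.2 applies to each policy at its own budget, and the mechanism runs with the smallest one.

**Corollary 7.4 (Linearization).** Let $Q$ have constant degree, let $\epsilon$ be constant, and let $P$ protect each bit separately. Put $G=\max_{x\in\{\pm1\}^N}\Gamma(\nabla Q(x))$. Then $G\lesssim\mathrm{opt}(P)\lesssim G$, and the upper bound is attained in polynomial time.

## 8 Private Keys and Large Domains

We now consider $t=O(1)$ entity relations with no foreign keys between them. Table $j$ is a multiset of at most $n$ records from a finite domain $U$, with histogram $x_j$. All attributes are private, including the join keys. A self-join-free workload is then a multilinear form $Q(x)=T(x_1,\dots,x_t)$. Policy $P_j$ protects the insertion or deletion of one record of table $j$.

**Theorem 8.1.** In this model, with $p=2$, some mechanism is $(\epsilon,\delta)$-DP for all of $P_1,\dots,P_t$ and has error at most
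$$\epsilon^{-2}\,\mathrm{polylog}(2n|U|/\delta)\cdot\max_j\mathrm{opt}(P_j).$$

The mechanism averages single-policy noise covariances over the records that are present. It then searches all databases for the nearest consistent answer, which takes exponential time.

## 9 Conclusion and Future Work

For join workloads over small private attributes, the optimal error under several policies can be estimated one policy at a time. An efficient mechanism attains it up to a factor $(b/\epsilon)^k\cdot\mathrm{polylog}$, for a constant number of policies.

We do not know whether the dependence on $b/\epsilon$ is necessary. Our two models also leave open private keys under frequency caps, nested aggregation of high degree, and pure DP.

## Appendix A: Supporting Lemmas

### A.1 Linear Lower Bounds

Write $s_{\min}(A)=\min_{\|c\|_2=1}\|Ac\|_2$.

**Lemma A.1.** If $h\mapsto Ah$ on sign vectors has a mechanism with $\ell_2$ error $\alpha$ and overlap $\theta$, then $\sqrt{|I|}\,s_{\min}(A_I)\le2\alpha/\theta$ for every nonempty set $I$ of columns.

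*Proof.* Fix the bits outside $I$ and draw those in $I$ uniformly. Let $\tilde h$ be the candidate whose answer is nearest to the output. Then $\mathbb E\|A(\tilde h-h)\|_2\le2\alpha$.

By the overlap, each bit in $I$ is decoded wrongly with probability at least $\theta/2$. If $X$ bits are wrong, then $\|\tilde h-h\|_2=2\sqrt X\ge2X/\sqrt{|I|}$. Hence $\mathbb E\|\tilde h-h\|_2\ge\theta\sqrt{|I|}$, and the claim follows. ∎

**Lemma A.2.** Suppose $\sqrt{|I|}\,s_{\min}(A_I)\le\beta$ whenever $1\le|I|\le n$. For every probability vector $w$, the singular values $s_1\ge s_2\ge\cdots$ of $AD_w^{1/2}$ satisfy
$$s_r\le6\beta/r\quad(r\le n),\qquad\sum_{r>n}s_r^2\le144\beta^2/n.$$

*Proof.* By continuity, assume that $w$ is rational. Repeat columns to obtain a matrix $A'$ with $n'$ columns and $A'A'^\top=n'AD_wA^\top$. Linearly independent columns of $A'$ come from distinct columns of $A$, so the hypothesis applies to them.

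Suppose $s_r>0$, and let the rows of $L$ be the top $r$ right singular vectors of $A'$. By (F5), there are $\max(1,\lfloor r/4\rfloor)\ge r/8$ columns on which $\|Lc\|_2\ge\sqrt r\,\|c\|_2/(2\sqrt{n'})$. For $r<4$, take the longest column of $L$. On these columns,
$$\|A'c\|_2\ge\sqrt{n'}\,s_r\|Lc\|_2\ge s_r\sqrt r\,\|c\|_2/2 .$$
Thus $rs_r\le2\sqrt8\,\beta\le6\beta$.

Now let $\zeta^2=\sum_{r>n}s_r^2$. If $\zeta^2\le4ns_n^2$, the second claim follows from the first. Otherwise, let $L$ be $A'$ with its top $n$ singular components removed. By (F5), there are $n$ columns on which $\|A'c\|_2\ge\|Lc\|_2\ge\zeta\|c\|_2/2$. Hence $\zeta^2\le4\beta^2/n$. ∎

*Proof of Lemma 5.2.* For $a\in\mathcal A$, multiplying the output by $D_a^{1/2}$ gives a mechanism for $D_a^{1/2}A$ with $\ell_2$ error at most $\alpha$. Apply Lemmas A.1 and A.2, and sum the at most $n$ singular values. ∎

### A.2 Proof of Lemma 5.3

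Take $j=1$, and view $T$ as a tensor indexed by $(c,i_1,\dots,i_t)$. For $W\subseteq\{2,\dots,t\}$, let $T^{[W]}$ be its flattening into a matrix. The column index is $(i_1,(i_l)_{l\in W})$, and the row index consists of $c$ and the remaining indices.

*Splits.* A *split* is a decomposition $T=\sum_WV_W$ together with factorizations $V_W^{[W]}=R_WB_W$. Contract each index $i_l$ with $l\ge2$ against $g_l$, in the rows of $R_W$ and the columns of $B_W$. Place the resulting left factors side by side and stack the right factors. This gives $J_1(g)=R(g)B(g)$, with entries of the required form.

Gaussian monomials are orthonormal. So $\rho_c$ is the total squared length of the rows of the $R_W$ with first index $c$. Likewise, $\kappa_i=\mathbb E\|B(g)e_i\|_2^2$ is the total squared length of the columns of the $B_W$ with first index $i$.

*A convex program.* For each $W$, take the joint Gram matrix of the rows of $R_W$ and the columns of $B_W$. The quantities $\rho$, $\kappa$ and $V_W$ are linear in these positive semidefinite matrices. Minimizing
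$$\|\rho\|_{p/2}+\max_i\kappa_i$$
over splits is therefore a convex program of polynomial size, which we solve within a factor of two.

It suffices to show that its value is $\lesssim\Gamma(T)$. Dividing $B$ and multiplying $R$ by $\sqrt{\max_i\kappa_i}$ then gives both claims.

*Duality.* By the minimax theorem, the value equals
$$\max_{a,w}\ \inf_{\text{splits}}\ \big(\langle a,\rho\rangle+\langle w,\kappa\rangle\big).$$
At the cost of a factor of two, we may average $a$ and $w$ with strictly positive weights. Let $\tilde T$ be $T$ with its entries multiplied by $\sqrt{a_cw_{i_1}}$. Taking the factors from singular value decompositions bounds the infimum by twice
$$\min_{\tilde T=\sum_WV_W}\ \sum_W\|V_W^{[W]}\|_*=\max\big\{\langle\tilde T,Y\rangle:\ \|Y^{[W]}\|_{op}\le1\text{ for all }W\big\}.$$
The equality is the duality of the nuclear and operator norms.

*Bounding the dual.* Fix a feasible $Y$, and let $y_2,\dots,y_t$ be independent uniform sign vectors. Write $\tilde T(y)$ and $Y(y)$ for the contracted $m\times N$ matrices. Since $\|\tilde T(y)\|_*\le\Gamma(T)$,
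$$\langle\tilde T,Y\rangle=\mathbb E\langle\tilde T(y),Y(y)\rangle\le\Gamma(T)\;\mathbb E\|Y(y)\|_{op}.$$

Apply (F4) to $y_2$, and bound the maximum by a sum. The two terms are the operator norms of the matrices obtained by moving $i_2$ into the column index or into the row index. Repeat this for $y_3,\dots,y_t$. The final terms are exactly the flattenings of $Y$, so
$$\mathbb E\|Y(y)\|_{op}\le\Big(2\sqrt{2\ln(2mN^t)}\Big)^{t-1}.\qquad∎$$

### A.3 Proof of Lemma 6.1

Consider a step that takes $u$ to $u'$, and write $F=F_{S_h,j}$. Put $\xi'=Z-F(u')$. Because $u'_S$ is a posterior sample, $(u',Z)$ has the same law as $(u,Z)$. Hence $(u',\xi')$ has the same law as $(u,\xi)$.

The step changes only slot $j$, on which $R_j$ and $B_j$ do not depend. Therefore
$$T(u')-T(u)=R_j(u)\big(F(u')-F(u)\big)=R_j(u)\xi-R_j(u')\xi' .$$
The expected norm of this change is at most $2\,\mathbb E\|R_j(u)\xi\|_p$.

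Coordinate $c$ of $R_j(u)\xi$ is a Gaussian polynomial of degree at most $t$ with second moment $\rho_c$. Apply (F3) with $\nu=\max(2,\ln m)$. The largest ratio $|(R_j(u)\xi)_c|/\sqrt{\rho_c}$, over $c$ with $\rho_c>0$, then has expectation at most $e\nu^{t/2}$. By Lemma 5.3, the step costs $\lesssim\Gamma(T)$. There are $tH$ steps. ∎

### A.4 Proof of Lemma 6.2

Put $K=3tH$, $\epsilon_0=\epsilon/K$ and $\delta_0=\delta/(eK)$, and take $\eta$ from (F2). Call a relation $\approx_{\epsilon_0,\delta_0}$ a *link*. By (F1), it suffices to use three links per step.

*Sensitivity of one measurement.* Let $F=F_{S_h,j}$. Suppose that $z$ vanishes on $S_{h+1}$ and $\|z\|_1\le\tau\le1$. Then
$$F(u+z)-F(u)=\int_0^1\sum_iz_i\,(\partial_iF)(u+\lambda z)\,d\lambda .$$

A function that is affine in one slot can be written as $f=f_0+\sum_iu_if_i$, with the sum over that slot. Shifting the slot by $z'$ adds $\sum_iz'_if_i$. By Cauchy–Schwarz, this term has $L^2$ norm at most $\|z'\|_2\|f\|_{L^2}$. So the shift by $\lambda z$ multiplies $\|\partial_iF\|_{L^2}$ by at most $2^t$.

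Outside $S_{h+1}$ we have $\|\partial_iF\|_{L^2}^2\le2t$. Hence
$$\|F(u+z)-F(u)\|_{L^2}\le2^t\sqrt{2t}\,\tau .$$
Choose $\tau=\eta\big/\big(e\,2^t\sqrt{2t}\,\ln^{t/2}(2/\delta_0)\big)$. By (F3), for standard Gaussian $u$,
$$\Pr\big[\|F(u+z)-F(u)\|_2>\eta\big]\le\delta_0/2. \tag{3}$$

*Hybrids.* Fix a step at level $h$, with coordinate set $S$, and let $\omega$ consist of $g$ and the earlier transcript. Given that transcript, the run from $g$ is in some state $u$, and the run from $g+v$ is in state $u+z$. Here $z$ is the restriction of $v$ to the coordinates not yet overwritten. It is deterministic, and it vanishes on $S_{h+1}$ because that level is complete.

Consider hybrids that generate an initial part of the transcript as the run from $g$ would, and the rest as the run from $g+v$ would. Consecutive hybrids differ in one step. Before that step, $u$ is standard Gaussian. After it, both apply the same randomized map.

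Let $\mathsf K$ be the posterior kernel of step 3 evaluated at $(u_{-S},Z)$. Let $\mathsf K'$ be the same kernel evaluated at $(u_{-S}+z_{-S},Z)$. It remains to compare the laws of $(\omega,Z,y)$ in experiments (a) and (c) below.

- (a) $Z=F(u)+\xi$ and $y\sim\mathsf K$.
- (b) $Z=F(u)+\xi$ and $y\sim\mathsf K'$.
- (c) $Z=F(u+z)+\xi$ and $y\sim\mathsf K'$.

Experiments (b) and (c) are joined by one link, by (3) and (F2).

*Changing the kernel.* Let $\bar z$ be $z$ with its entries in $S$ set to zero, and add a fourth experiment.

- (d) $Z=F(u+\bar z)+\xi$ and $y\sim\mathsf K'$.

In both (a) and (d), the kernel is the exact posterior of $u_S$. So in both, $(u_{-S},Z,y)$ has the law of $(u_{-S},Z,u_S)$. By (3) and (F2), these two laws are joined by one link.

Now discard $y$ on both sides of this link and redraw it from $\mathsf K'$. This turns (a) into (b) and leaves (d) unchanged. Thus the laws of $(u_{-S},Z,y)$ in (a) and (b) are joined by two links, through (d).

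Finally, $(\omega,Z)$ has the same law in (a) and (b). In both, $y$ is independent of $\omega$ given $(u_{-S},Z)$. Drawing $\omega$ from its conditional law is therefore the same randomized map in the two experiments. So the two links extend to $(\omega,Z,y)$, and (a) and (c) are joined by three links. ∎

## Appendix B: Proofs of the Theorems

### B.1 Theorem 7.1

Take $\tau$ from Lemma 6.2 with parameters $(\epsilon/2^t,\ \delta/(e2^t))$, small enough to serve every arity up to $t$. Make it also at most the value $\eta$ in (F2) for these parameters. Set $\sigma=2bt/\tau$.

*Privacy.* Let $x$ and $x'$ differ in at most $b$ bits, and put $v_l=(x-x')/\sigma$ for each slot $l$. Then $\|v\|_1\le\tau$. Start from the run on $x$. For one nonempty $W$ at a time, replace the input $g_W$ of its resampler by $g_W+v_W$.

Conditioning on the slots outside $W$ fixes $T_W$ and leaves $g_W$ standard Gaussian. The vectors $\hat x_l$ and the other transcripts are generated from $g$ with independent randomness. So Lemma 6.2 applies to each of the $2^t-1$ replacements.

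After them, every resampler reads $(\hat x_l-x')/\sigma$ in slot $l$, as it does in the run on $x'$. The only remaining difference is the mean of $\hat x$, which (F2) handles. Chaining these $2^t$ relations gives $(\epsilon,\delta)$-DP.

*Error.* Multilinearity gives $\Gamma(T_W)\le\Gamma(T)\prod_{l\notin W}\|\hat x_l\|_\infty$. The factors are independent, and each has mean $\lesssim\sigma$. Condition on the slots outside $W$ and apply Lemma 6.1. Each term of (2) then has error $\lesssim\sigma^t\Gamma(T)$.

*Time.* The procedure solves at most $t2^t$ convex programs and performs $O(t2^t\log(2tN))$ Gaussian sampling steps, all of polynomial size. ∎

### B.2 Theorem 7.2

Take any mechanism that is DP for $P$, and let $\alpha$ be its error. Write $Q_{\le t}$ for the part of $Q$ of degree at most $t$. We prove the following by downward induction on $t$.

- (i) $Q_{\le t}$ has a mechanism with error $\lesssim\alpha$ and overlap $\theta_t$ on $C$, where $\theta_t>0$ depends only on $k$.
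- (ii) $\Gamma_C(T_t)\lesssim\alpha$.

Statement (i) holds for $t=k$.

*From (i) to (ii).* Fix sign vectors $y_2,\dots,y_t$ and a coloring $\chi:[N]\to[t]$. Let $\Pi_l$ project onto the coordinates of color $l$. For a sign vector $h$ and $s\in\{\pm1\}^t$, the vector
$$x(s)=s_1\Pi_1h+\sum_{l\ge2}s_l\Pi_ly_l$$
is a database. Averaging $Q_{\le t}(x(s))$ against $s_1\cdots s_t$ keeps the monomials that meet every color an odd number of times. Since their degree is at most $t$, they meet each color exactly once. Thus
$$2^{-t}\sum_ss_1\cdots s_t\,Q_{\le t}(x(s))=t!\;T_t(\Pi_1h,\Pi_2y_2,\dots,\Pi_ty_t)=:A^\chi h .$$

Run the mechanism from (i) independently on the $2^t$ databases. This estimates $A^\chi h$ with error $\lesssim\alpha$ and overlap $\theta_t^{2^t}$ on $C$. Fix the bits of $h$ outside $C$ and subtract their contribution. Lemma 5.2 then gives $\Gamma(A^\chi_C)\lesssim\alpha$.

The coefficients of $T_t$ vanish on repeated indices. So for a uniformly random coloring, $\mathbb E A^\chi=t!\,t^{-t}J_1(y)$. Convexity of $\Gamma$ gives (ii).

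*From (i) and (ii) to (i) for $t-1$.* Write $x=x_C+x_{\rm out}$, where the two parts are supported on $C$ and on its complement. By symmetry,
$$T_t(x,\dots,x)=\sum_{r=0}^t\binom tr\,T_t(\underbrace{x_C,\dots,x_C}_{r},x_{\rm out},\dots,x_{\rm out}).$$

Overlap is required only on $C$, so the mechanism may use $x_{\rm out}$ freely. In particular, it computes the term $r=0$ exactly. Every other term is an $r$-linear form on $\mathbb R^C$ whose norm $\Gamma$ is at most $\Gamma_C(T_t)$.

Release these terms by Theorem 7.1 with $b=1$, $\epsilon=1$ and $\delta=1/2$. Subtract the result from an independent estimate of $Q_{\le t}$. This gives error $\lesssim\alpha$ and overlap $4^{-t}\theta_t$.

Taking the infimum over mechanisms completes the proof. ∎

### B.3 Theorem 7.3 and Corollary 7.4

Let $C_j$ be the union of the blocks of $P_j$. By (1) and Theorem 7.2,
$$\Gamma(T_t)^2\le\sum_j\Gamma_{C_j}(T_t)^2\lesssim\sum_j\mathrm{opt}(P_j)^2 .$$
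Release each $T_t$ by Theorem 7.1 with budget $(\epsilon/k,\delta/k)$, and add the results to $q_\emptyset$. Neighbors under any $P_j$ differ in at most $b$ bits, so composition proves Theorem 7.3.

For the corollary, note that $\nabla Q(x)=\sum_tt\,T_t(\cdot,x,\dots,x)$. Theorem 7.2 therefore gives $G\lesssim\mathrm{opt}(P)$.

Conversely, $\nabla Q$ is affine in each coordinate, so $\Gamma(\nabla Q(z))\le G$ on $[-1,1]^N$. Interpolating $\lambda\mapsto\nabla Q(\lambda z)$ at $k$ fixed points of $[0,1]$ gives $\Gamma(T_t(\cdot,z,\dots,z))=O_k(G)$. Polarization at the points $z=(\pm y_2\pm\dots\pm y_t)/t$ then gives $\Gamma(T_t)=O_k(G)$. Theorem 7.1 supplies the mechanism. ∎

### B.4 Theorem 8.1

Let $\alpha=\max_j\mathrm{opt}(P_j)$, $\lambda=\alpha^2/n$ and $L=1+\ln n$. If $\alpha=0$, Lemma A.1 forces $Q=0$, so assume $\alpha>0$. Constants below depend on $t$.

*Single-policy covariances.* Fix $j$ and a tuple $v$ with one record for each other table. For $z\in U$, let $A_z$ be the answer when table $j$ contains only $z$ and every other table holds $n$ copies of its record in $v$.

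Let table $j$ range over the subsets of a set $I$ with $|I|\le n$. Lemma A.1 gives $\sqrt{|I|}\,s_{\min}(A_I)\le16\alpha$, so Lemma A.2 applies.

Given $w$, let $l_r$ be the left singular vectors of $AD_w^{1/2}$, and put $\Sigma=\alpha\sum_{r\le n}s_rl_rl_r^\top$. Then $\operatorname{tr}\Sigma=O(L\alpha^2)$, and
$$\sum_zw_zA_z^\top(\Sigma+\lambda I)^{-1}A_z\le\sum_{r\le n}\frac{s_r}\alpha+\sum_{r>n}\frac{s_r^2}\lambda=O(L).$$
The left side is convex in $\Sigma$ and linear in $w$. By the minimax theorem, there is a single $\Sigma^{j,v}\succeq0$ of trace $O(L\alpha^2)$ such that
$$A_zA_z^\top\preceq O(L)\,(\Sigma^{j,v}+\lambda I)\qquad\text{for all }z\in U. \tag{4}$$

*Mechanism.* Put $\Sigma(x)=n^{1-t}\sum_j\sum_v\Sigma^{j,v}$. Here $v$ ranges, with multiplicity, over the tuples of records present in the tables other than $j$. For independent standard Gaussian vectors $\xi$ and $\xi'$, compute
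$$Z=Q(x)+\kappa\,\Sigma(x)^{1/2}\xi+\kappa^2\sqrt\lambda\,\xi',$$
where $\kappa=C\sqrt L\,\ln(2/\delta)/\epsilon$ for a large constant $C$. Output the answer $Q(\tilde x)$ nearest to $Z$.

*Privacy.* Inserting a record shifts $Q$ by a vector $d$. This vector is a nonnegative combination of vectors $A_z$ over the tuples $v$, with total weight at most one. By (4) and Cauchy–Schwarz, $dd^\top\preceq O(L)(\Sigma(x)+\lambda I)$. After whitening the noise, the shift has length $O(\sqrt L/\kappa)$, so (F2) applies.

The insertion also adds to $\Sigma(x)$ a positive semidefinite matrix of trace $O(L\alpha^2/n)=O(L\lambda)$. View this as an extra, independent Gaussian shift of $Z$. By (F3), its length is $O(\kappa\sqrt{L\lambda\ln(2/\delta)})$ except with probability $\delta/(4e)$. The noise $\kappa^2\sqrt\lambda\,\xi'$ hides it by (F2). Chaining the two comparisons gives $(\epsilon,\delta)$-DP.

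*Error.* Let $f$ be the unit vector from $Q(x)$ toward $Q(\tilde x)$, or zero if they coincide. The choice of $\tilde x$ gives
$$\|Q(\tilde x)-Q(x)\|_2\le2\langle Z-Q(x),f\rangle .$$
There are at most $(|U|+1)^{tn}$ possibilities for $f$. The expected error is therefore at most
$$2\kappa\sqrt{\operatorname{tr}\Sigma(x)}+2\kappa^2\sqrt{2\lambda tn\ln(|U|+1)}=O\Big(\kappa^2\alpha\sqrt{\ln(|U|+1)}\Big).\qquad∎$$
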